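\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{microtype}

\def\R{\mathbb{R}}
\def\m{\mathfrak{m}}
\def\cT{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand*\der{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Short Proofs for Treasure Search Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treasure Search Optimization (TSO), due to Sharma, is a global optimization method in which a swarm of explorers interacts with a single hunter. Its main guarantee is that, at steady state, the hunter lies within $\mathcal O(1/\alpha)$ of the global minimizer, where $\alpha$ is the inverse temperature. We give a short, elementary proof. One scalar inequality turns the self-consistency equation into a linear inequality for the distance to the minimizer, and a reflection gives the rate. The argument needs no a priori bound on the steady state, no fixed-point theorem and no asymptotic expansion of integrals. We also reprove Sharma's other theorem, the well-posedness of the mean-field system, by a plain Picard iteration in place of compactness and measurable selection.

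\medskip
{\small\noindent\textbf{\textit{AMS subject classifications.}} 90C26, 60H10, 41A60, 60J76}
\end{abstract}

\section{Introduction}

Many derivative-free optimization methods move a population of particles toward an average in which good positions count for more than bad ones. In the limit of many particles, this average is a nonlinear function of the law of one particle. Two basic questions are whether the limiting equation is well posed, and how far its equilibria are from the global minimizer.

\paragraph{Consensus-based optimization.}
The standard example is consensus-based optimization (CBO) \cite{PTTM17}. Its mean-field equation was solved in \cite{CCTT18} with the Leray-Schauder theorem; see \cite{GHV23} for more general objectives and \cite{KST23} for jumps. Baldi \cite{Bal25} gave another proof, which truncates the coefficients on the space of measures and applies Sznitman's contraction argument \cite{Szn91}. Convergence to the minimizer is studied in \cite{FKR24}, and in \cite{FHKM26} for a variant with constant noise, whose equilibrium is Gaussian.

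\paragraph{Treasure Search Optimization.}
Sharma \cite{Sha26} couples the swarm to a hunter, whose jumps are a common noise, and proves two theorems. The optimization guarantee, \cite[Theorem~3.1]{Sha26}, gives a steady state within $C/\alpha$ of the minimizer. Its proof establishes an inward-pointing estimate outside a large ball, applies Brouwer's theorem to a projected map, and then carries out a Laplace expansion over three regions, uniformly in the unknown point. The well-posedness result, \cite[Theorem~2.1]{Sha26}, is proved with It\^o estimates, the Arzel\`a-Ascoli and Leray-Schauder theorems, and the Kuratowski-Ryll-Nardzewski selection theorem.

\paragraph{Contributions.}
We prove both theorems from first principles.
\begin{itemize}
\item[(i)] We obtain the bound $C/\alpha$ for all self-consistent points at once, by integrating the scalar inequality \eqref{eq:key}. This inequality is the main new ingredient. It replaces both the confinement to a ball and the uniform expansion. We use three derivatives of the objective instead of four.
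\item[(ii)] We obtain well-posedness by Picard iteration, without truncation or It\^o calculus. The hunter only forms convex combinations, so the iterates obey a bound that does not depend on its clock. The limit is adapted because the iterates are.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:mf} recalls the model and proves (ii). Section~\ref{sec:steady} proves (i). The two proofs are independent of each other.

\paragraph{Notation.}
The objective is $f:\R^d\to\R$, and $\alpha>0$. The weighted average of a probability measure $\mu$ is
\[
\m^\alpha(\mu)=\frac{\int x\,e^{-\alpha f(x)}\mu(\der x)}{\int e^{-\alpha f(x)}\mu(\der x)} .
\]
The law of a random vector $U$ is $\mathcal L(U)$. The space $\mathcal P_2(\R^d)$ of laws with finite second moment carries the $2$-Wasserstein distance. For a path $u$ we put $\|u\|_t=\sup_{0\le s\le t}|u_s|$. Integrals without a domain are over $\R^d$.

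\section{Mean-field dynamics}\label{sec:mf}

Subsection~\ref{sec:model} sets up the equations, and Subsection~\ref{sec:wp} solves them.

\subsection{The model}\label{sec:model}

Fix positive parameters $T,\eta_1,\eta_2,\kappa_1,\kappa_2,\beta,\sigma,\sigma_J,\lambda_J,\lambda_Y$ and an angle $\phi\in(0,\pi/2)$. Given $\Psi:\R^d\times\R^d\to[0,1]$, put
\[
\mathrm M(m,y)=\frac{\kappa_1m+\kappa_2y}{\kappa_1+\kappa_2},\qquad G(m,y)=(m-y)\Psi(m,y).
\]
In \cite{Sha26}, $\Psi$ is a smooth approximation of $\mathbf 1_{\{f(m)<f(y)\}}$. On $[0,T]$, the representative explorer $X$ and the hunter $Y$ satisfy
\begin{align}
\der X_t&=-\eta_1(X_t-m_t)\der t-\eta_2(X_t-Y_t)\der t+\sigma\der W_t\nonumber\\
&\quad+\int\Bigl[(1-\cos\phi)\bigl(\mathrm M(m_t,Y_t)-X_{t-}\bigr)+\sigma_J\sin\phi\,z\Bigr]N(\der t,\der z),\label{eq:X}\\
\der Y_t&=-\beta(Y_t-m_t)\der t+G(m_t,Y_{t-})\der N^Y_t,\label{eq:Y}\\
m_t&=\m^\alpha(\mu_t),\qquad \mu_t=\mathcal L(X_t\mid\mathcal F^0_t).\label{eq:m}
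\end{align}
Here $W$ is a Brownian motion, $N$ is a Poisson random measure with intensity $\lambda_J\der t\otimes\mathcal N(0,I_d)$, and $N^Y$ is a Poisson process of rate $\lambda_Y$. The completed filtration generated by $Y_0$ and $N^Y$ is $\mathbb F^0=(\mathcal F^0_t)$.

\paragraph{Probabilistic framework.}
As in \cite{Sha26}, the probability space is the completed product of $(\Omega^0,\bP^0)$, which carries $(Y_0,N^Y)$, and $(\Omega^1,\bP^1)$, which carries the mutually independent $X_0$, $W$ and $N$. We write $\E^1$ and $\mathcal L^1$ for expectation and law under $\bP^1$ with $\omega^0$ fixed. For adapted $X$, Fubini's theorem shows that $\mathcal L^1(X_t)$ is a version of $\mathcal L(X_t\mid\mathcal F_t^0)$, and this is the version meant in \eqref{eq:m}.

The Brownian noise is additive and the jump integrals are finite sums, so \eqref{eq:X}-\eqref{eq:Y} can be read path by path. The two Poisson clocks almost surely never ring together, so it makes no difference whether $Y_t$ or $Y_{t-}$ is used in \eqref{eq:X}.

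\subsection{Well-posedness}\label{sec:wp}

\begin{theorem}\label{thm:wp}
Suppose that $f_{\min}=\inf f$ is finite and that, for some positive $L_f,c_u,c_l,M$,
\begin{gather*}
|f(x)-f(y)|\le L_f(|x|+|y|)|x-y|,\qquad f(x)-f_{\min}\le c_u(1+|x|^2)\qquad(x,y\in\R^d),\\
f(x)-f_{\min}\ge c_l|x|^2\qquad(|x|\ge M).
\end{gather*}
Suppose that $G$ is locally Lipschitz and that $\E[|X_0|^4+|Y_0|^4]<\infty$. Then \eqref{eq:X}-\eqref{eq:m} has a unique c\`adl\`ag adapted solution. It satisfies
\begin{equation}\label{eq:moment}
\E\bigl[\|X\|_T^4+\|Y\|_T^4\bigr]<\infty,
\end{equation}
and $t\mapsto\mu_t$ is $\bP^0$-almost surely continuous in $\mathcal P_2(\R^d)$.
\end{theorem}

This is \cite[Theorem~2.1]{Sha26}, with the supremum over time now inside the expectation. We keep two ideas from earlier proofs: freezing the curve $m$ \cite{CCTT18}, and fixing the common noise \cite{Sha26}. The kernel $\Phi$ used below appears in \cite[Section~2.2]{Sha26}, where it serves to describe the law of the solution.

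We first record two known estimates for the weighted average; see \cite[Lemmas~3.2 and~3.3]{CCTT18} and \cite{GHV23}. We include a proof, which starts from Chebyshev's association inequality. The Lipschitz property of the weights is also used in \cite{Sun26}.

\begin{lemma}\label{lem:mean}
Let $f$ be as in Theorem~\ref{thm:wp} and let $w=e^{-\alpha f}$. The functions $w(x)$ and $xw(x)$ are bounded and Lipschitz. For square-integrable $U$ and $V$,
\begin{align}
|\m^\alpha(\mathcal L(U))|^2&\le C(1+\E|U|^2),\label{eq:mgrowth}\\
|\m^\alpha(\mathcal L(U))-\m^\alpha(\mathcal L(V))|&\le C_S\,\E|U-V|\qquad\text{if }\E|U|^2,\ \E|V|^2\le S.\label{eq:mlip}
\end{align}
\end{lemma}

\begin{proof}
We may take $f_{\min}=0$, so that $|x|^2\le M^2+f(x)/c_l$ for all $x$. Thus $w$ has Gaussian decay, while $|\nabla f(x)|\le2L_f|x|$ almost everywhere. The locally Lipschitz functions $w(x)$ and $xw(x)$ are therefore bounded and have bounded derivatives, which proves the first claim.

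Let $q=\E f(U)$, so that $q\le c_u(1+\E|U|^2)$. Taking expectations in
\[
(f(U)-q)\bigl(w(U)-e^{-\alpha q}\bigr)\le0
\]
gives $\E[f(U)w(U)]\le q\,\E w(U)$. By Jensen's inequality,
\[
|\m^\alpha(\mathcal L(U))|^2\le\frac{\E[|U|^2w(U)]}{\E w(U)}\le M^2+\frac q{c_l},
\]
which is \eqref{eq:mgrowth}. Jensen's inequality also gives $\E w(U)\ge e^{-\alpha q}\ge e^{-\alpha c_u(1+S)}$, and likewise for $V$. So the numerator and denominator of $\E[Uw(U)]/\E w(U)$ are bounded and Lipschitz in the $L^1$ norm, and the denominator is bounded away from zero. This gives \eqref{eq:mlip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
Fix $\omega^0$. For $u\in C([0,T];\R^d)$, let $(X^u,Y^u)$ solve \eqref{eq:X}-\eqref{eq:Y} with $u$ in place of $m$. These equations are linear between their finitely many jumps, so they have exactly one solution along each path. Put $(\cT u)_t=\m^\alpha(\mathcal L^1(X^u_t))$.

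In Steps 1 and 2, $u$ and $v$ are continuous paths with $\|u\|_T,\|v\|_T\le R$. Constants $C,C_1$ are deterministic and independent of $R$. Constants $K$ may depend on $R$ and $\omega^0$.

\medskip\noindent\emph{Step 1: the hunter.}
If $N^Y$ has no jump in $(\tau,t]$, then
\[
Y^u_t=e^{-\beta(t-\tau)}Y^u_\tau+\int_\tau^t\beta e^{-\beta(t-s)}u_s\der s .
\]
At a jump, $Y^u_t=(1-\Psi)Y^u_{t-}+\Psi u_t$ with $\Psi=\Psi(u_t,Y^u_{t-})$. Both expressions are convex combinations, so
\begin{equation}\label{eq:Ybound}
\|Y^u\|_t\le\max(|Y_0|,\|u\|_t).
\end{equation}
Let $L$ be a Lipschitz constant of $G$ on $\{|m|,|y|\le\max(|Y_0|,R)\}$. On $[0,t]$, a bound $|Y^u-Y^v|\le k\|u-v\|_t$ with $k\ge1$ is preserved between jumps. After a jump it holds with $(1+2L)k$ in place of $k$. Hence
\begin{equation}\label{eq:Ylip}
\|Y^u-Y^v\|_t\le(1+2L)^{N^Y_T}\|u-v\|_t .
\end{equation}

\medskip\noindent\emph{Step 2: the explorer.}
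Let $J_t=N((0,t]\times\R^d)$ and
\[
B_t=X_0+\sigma W_t+\sigma_J\sin\phi\int_0^t\!\!\int z\,N(\der s,\der z),\qquad
\Phi(s,t)=e^{-(\eta_1+\eta_2)(t-s)}(\cos\phi)^{J_t-J_s}.
\]
Variation of constants, applied to $X^u-B$, gives
\begin{align}
X^u_t=B_t&+\int_0^t\Phi(s,t)\bigl[\eta_1(u_s-B_s)+\eta_2(Y^u_s-B_s)\bigr]\der s\nonumber\\
&+(1-\cos\phi)\int_0^t\Phi(s,t)\bigl[\mathrm M(u_s,Y^u_s)-B_{s-}\bigr]\der J_s,\label{eq:voc}
\end{align}
where time integrals are over $(0,t]$. Put $A_t=(\eta_1+\eta_2)t+J_t$ and $\xi=(1+A_T)(1+\|B\|_T)$. Then $\xi\in L^4(\bP^1)$, because $A_T$ and $\|B-X_0\|_T$ have all moments and $X_0\in L^4$ is independent of $A_T$. Since $0\le\Phi\le1$, \eqref{eq:Ybound}-\eqref{eq:voc} yield
\begin{equation}\label{eq:Xbounds}
|X^u_t|\le\xi(1+|Y_0|)+\int_0^t\|u\|_s\der A_s,\qquad
|X^u_t-X^v_t|\le K\int_0^t\|u-v\|_s\der A_s .
\end{equation}

The process $X^u$ jumps only when $J$ does, so it is $\bP^1$-almost surely continuous at each fixed time. By \eqref{eq:Xbounds} and dominated convergence, $t\mapsto X^u_t$ is continuous in $L^2(\bP^1)$. Thus $t\mapsto\mathcal L^1(X^u_t)$ is continuous in $\mathcal P_2(\R^d)$, and $\cT u$ is continuous by \eqref{eq:mlip}.

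For bounded deterministic $g$, the variable $\int_0^tg\der A$ has mean $(\eta_1+\eta_2+\lambda_J)\int_0^tg\der s$ and variance $\lambda_J\int_0^tg^2\der s$. Its second moment is therefore at most $C\int_0^tg^2\der s$. Inserting \eqref{eq:Xbounds} into Lemma~\ref{lem:mean}, we obtain
\begin{align}
\|\cT u\|_t^2&\le C_1(1+|Y_0|^2)+C_1\int_0^t\|u\|_s^2\der s,\label{eq:Tgrowth}\\
\|\cT u-\cT v\|_t&\le K\int_0^t\|u-v\|_s\der s.\label{eq:Tlip}
\end{align}

\medskip\noindent\emph{Step 3: existence.}
Let $u^0=0$ and $u^{n+1}=\cT u^n$. By \eqref{eq:Tgrowth} and induction,
\[
\|u^n\|_t^2\le C_1(1+|Y_0|^2)e^{C_1t}.
\]
So \eqref{eq:Tlip} applies to all iterates with $R^2=C_1(1+|Y_0|^2)e^{C_1T}$, and it gives $\|u^{n+1}-u^n\|_T\le R(KT)^n/n!$. The iterates converge uniformly to a path $m$ with $m=\cT m$ and $\|m\|_T\le R$.

Now let $\omega^0$ vary. If $u$ is a continuous $\mathbb F^0$-adapted process, the formulas of Steps 1 and 2 show that $Y^u$ is $\mathbb F^0$-adapted and that $X^u$ is adapted to the product filtration. Then $\cT u$ is $\mathbb F^0$-adapted by Fubini's theorem. Hence every $u^n$ is $\mathbb F^0$-adapted, and so is the limit $m$. Therefore $(X,Y)=(X^m,Y^m)$ is a c\`adl\`ag adapted solution, and $\mu$ is continuous by Step 2. Finally, \eqref{eq:Ybound} and \eqref{eq:Xbounds} give
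\[
\|X\|_T+\|Y\|_T\le C\xi(1+|Y_0|).
\]
Since $\xi$ and $Y_0$ are independent and belong to $L^4$, \eqref{eq:moment} follows.

\medskip\noindent\emph{Step 4: uniqueness.}
Let $(\bar X,\bar Y)$ be any c\`adl\`ag adapted solution. Fix $\omega^0$ outside a null set and put $v_t=\m^\alpha(\mathcal L^1(\bar X_t))$. The process $\bar X$ jumps only when $J$ does, and $w(x)$ and $xw(x)$ are bounded and continuous. So $v$ is continuous by bounded convergence. It follows that $(\bar X,\bar Y)=(X^v,Y^v)$ $\bP^1$-almost surely and that $v=\cT v$. Now \eqref{eq:Tlip}, with $R=\max(\|m\|_T,\|v\|_T)$, and Gronwall's inequality give $v=m$.
\end{proof}

\section{Steady state and distance to the minimizer}\label{sec:steady}

Subsection~\ref{sec:ss} recalls the equation for the steady state, and Subsection~\ref{sec:laplace} locates its solutions.

\subsection{Steady state}\label{sec:ss}

Following \cite[Section~3.1]{Sha26}, impose the variance-matching condition
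\begin{equation}\label{eq:match}
\frac{\sigma^2}{2(\eta_1+\eta_2)}=\sigma_J^2,
\end{equation}
and put $c_0=1/(2\sigma_J^2)$. Suppose that $m_t$ and $Y_t$ both equal a constant $m$. Then the coefficients of \eqref{eq:Y} vanish. The Ornstein-Uhlenbeck part of \eqref{eq:X} preserves $\mathcal N(m,\sigma_J^2I_d)$, and so does the jump $x\mapsto m+\cos\phi\,(x-m)+\sigma_J\sin\phi\,z$ with $z$ standard Gaussian. This Gaussian law, with the hunter at $m$, is therefore a steady state provided that its weighted average is $m$. The condition reads
\begin{equation}\label{eq:fixed}
m=T_\alpha(m),\qquad\text{where}\quad
T_\alpha(m)=\frac{\int x\,e^{-\alpha f(x)}e^{-c_0|x-m|^2}\der x}{\int e^{-\alpha f(x)}e^{-c_0|x-m|^2}\der x}.
\end{equation}

\subsection{Quantitative Laplace principle}\label{sec:laplace}

For a fixed $m$, the estimate $T_\alpha(m)=x_{\min}+\mathcal O(1/\alpha)$ belongs to the classical Laplace method \cite{TK86,Won01}. The difficulty in \eqref{eq:fixed} is that $m$ depends on $\alpha$ and is not known in advance to stay bounded. This is why \cite{Sha26} first confines it to a ball. The same equation describes the equilibrium of CBO with constant noise. It is treated in \cite{FHKM26} by a contraction argument, which rests on refinements of the quantitative Laplace principle of \cite{FKR24}. The proof below needs neither confinement nor contraction.

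\begin{assumption}\label{ass}
The Borel function $f$ satisfies $f(x)\ge\kappa|x|^2-\ell$ for some $\kappa>0$ and $\ell\ge0$. It has a unique global minimizer $x_{\min}$, in the sense that
\begin{equation}\label{eq:sep}
\inf_{|x-x_{\min}|\ge\rho}f(x)>f(x_{\min})\qquad\text{for every }\rho>0.
\end{equation}
It is $C^3$ near $x_{\min}$, and $\nabla^2f(x_{\min})$ is positive definite.
\end{assumption}

This is Assumption~1 of \cite{Sha26}, with $C^3$ in place of $C^4$ and with the meaning of uniqueness written out. Condition \eqref{eq:sep} is automatic for a unique minimizer of a coercive function that is continuous or lower semicontinuous. The proof in \cite{Sha26} uses it too, and Remark~\ref{rem:sep} shows that it cannot be dropped for discontinuous $f$.

\begin{theorem}\label{thm:laplace}
Let $c_0>0$ and let $f$ satisfy Assumption~\ref{ass}. Then \eqref{eq:fixed} has a solution for every $\alpha>0$. There are constants $\alpha_0$ and $C$, depending only on $f$, $c_0$ and $d$, such that for $\alpha\ge\alpha_0$ every solution $m_\alpha$ satisfies
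\[
|m_\alpha-x_{\min}|\le\frac C\alpha .
\]
\end{theorem}

\begin{proof}
After a translation and the addition of a constant to $f$, we have $x_{\min}=0$ and $f(0)=0$. There are $a>0$, $r\in(0,1]$ and $K\ge r^{-3}$ such that
\begin{align}
&f(x)\ge a|x|^2&&\text{for all }x,\label{eq:lower}\\
&f(x)\le K|x|^2,\qquad|f(x)-f(-x)|\le K|x|^3&&\text{for }|x|\le r.\label{eq:local}
\end{align}
Near $0$, all three bounds follow from $f(x)=\frac12x^\top\nabla^2f(0)x+\mathcal O(|x|^3)$. Bound \eqref{eq:lower} holds for large $|x|$ by coercivity, and on the remaining annulus by \eqref{eq:sep}.

\medskip\noindent\emph{Step 1: existence.}
Let $Z(m)=\int e^{-\alpha f(x)}e^{-c_0|x-m|^2}\der x>0$. Since $e^{-\alpha f}$ is integrable, dominated convergence shows that $Z$ is $C^1$ and tends to $0$ at infinity. So $Z$ attains its maximum. A maximum point solves \eqref{eq:fixed}, because
\begin{equation}\label{eq:grad}
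\nabla Z(m)=2c_0Z(m)\bigl(T_\alpha(m)-m\bigr).
\end{equation}

\medskip\noindent\emph{Step 2: a linear inequality for $|m|$.}
For all $s\ge0$ and $t\in\R$,
\begin{equation}\label{eq:key}
(t-s)e^{2c_0st}\le t-s\mathbf 1_{\{t\ge0\}}+2c_0s\,t^2e^{2c_0t^2}.
\end{equation}
There are three cases to check.
\begin{itemize}
\item If $t<0$, the left side is at most $te^{2c_0st}\le t(1+2c_0st)$.
\item If $0\le t\le s$, the left side is at most $t-s$.
\item If $t>s$, the left side exceeds $t-s$ by $(t-s)(e^{2c_0st}-1)$. This is at most $t\cdot2c_0st\,e^{2c_0t^2}$, because $e^y-1\le ye^y$ and $st\le t^2$.
\end{itemize}

From now on let $\alpha\ge\max(r^{-2},2c_0/a)$, and put $p(x)=e^{-\alpha f(x)-c_0|x|^2}$. Let $m$ solve \eqref{eq:fixed}, and write $m=s\theta$ with $s=|m|$ and $|\theta|=1$. Expanding $|x-m|^2$ in \eqref{eq:fixed} and taking the scalar product with $\theta$ gives
\[
\int(\theta\cdot x-s)\,e^{2c_0s\,\theta\cdot x}\,p(x)\der x=0 .
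\]
Integrate \eqref{eq:key} against $p$, with $t=\theta\cdot x$, and use $|t|\le|x|$. The result is
\begin{equation}\label{eq:linear}
|m|\,(I_0-2c_0I_2)\le I_1,
\end{equation}
where
\[
I_0=\int_{\theta\cdot x\ge0}p(x)\der x,\qquad
I_1=\Bigl|\int x\,p(x)\der x\Bigr|,\qquad
I_2=\int|x|^2e^{2c_0|x|^2}p(x)\der x .
\]

\medskip\noindent\emph{Step 3: the three integrals.}
The positive constants $b_0,b_1,b_2$ below depend only on $a,K,c_0,d$. On the ball $|x|\le\alpha^{-1/2}$ we have $p\ge e^{-K-c_0}$ by \eqref{eq:local}. Half of this ball lies in $\{\theta\cdot x\ge0\}$, so
\[
I_0\ge b_0\,\alpha^{-d/2}.
\]
By \eqref{eq:lower} and $c_0\le a\alpha/2$,
\[
I_2\le\int|x|^2e^{-a\alpha|x|^2/2}\der x=b_2\,\alpha^{-d/2-1}.
\]
To bound $I_1$ we compare $x$ with $-x$. For all $x$,
\[
|p(x)-p(-x)|\le K\alpha|x|^3e^{-a\alpha|x|^2}.
\]
For $|x|\le r$ this follows from \eqref{eq:lower}, \eqref{eq:local} and $|e^{-y}-e^{-z}|\le|y-z|e^{-\min(y,z)}$. For $|x|>r$ it holds because $p(\pm x)\in[0,e^{-a\alpha|x|^2}]$ and $K\alpha|x|^3\ge1$. Hence
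\[
I_1=\frac12\Bigl|\int x\,\bigl(p(x)-p(-x)\bigr)\der x\Bigr|
\le\frac{K\alpha}2\int|x|^4e^{-a\alpha|x|^2}\der x=b_1\,\alpha^{-d/2-1}.
\]
With these bounds, \eqref{eq:linear} gives $|m|\,(b_0-2c_0b_2/\alpha)\le b_1/\alpha$. Therefore $|m|\le2b_1/(b_0\alpha)$ once we also have $\alpha\ge4c_0b_2/b_0$.
\end{proof}

Step 1 is not new. Identity \eqref{eq:grad} is the mean-shift identity \cite{FH75}, also known as Tweedie's formula. It appears in \cite[Section~4]{Sha26} as an interpretation of the drift. In \cite[Proposition~2.1]{NLMV26}, fixed points of the same map are obtained by minimizing a multiple of $-\log Z$. The cancellation of odd terms in Step 3 is the usual source of the rate $1/\alpha$ in Laplace's method. The simplification comes from Step 2. The right side of \eqref{eq:key} is affine in $s$ on the whole half-line $s\ge0$, so large and small values of $|m|$ are handled together.

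\begin{remark}\label{rem:sep}
Let $d=1$, let $f(x)=(|x|-1)^2$ for $x\ne-1$, and let $f(-1)=1$. The minimum is attained only at $1$, and every part of Assumption~\ref{ass} other than \eqref{eq:sep} holds. As $\alpha\to\infty$, the probability measure proportional to $e^{-\alpha f}\der x$ converges weakly to $\frac12(\delta_{-1}+\delta_1)$. Hence $T_\alpha(m)\to\tanh(2c_0m)$ locally uniformly in $m$. Since $\tanh(2c_0)\ne1$, no family of fixed points converges to $1$.
\end{remark}

\section{Concluding Remarks}

We have reproved both theorems of \cite{Sha26}. The steady-state estimate follows from one scalar inequality and three Gaussian bounds, and it uses nothing about the Borel function $f$ beyond \eqref{eq:lower} and \eqref{eq:local}. It applies equally to the Gaussian equilibria of CBO with constant noise, whose centers solve \eqref{eq:fixed}. Well-posedness follows from the two integral inequalities \eqref{eq:Tgrowth} and \eqref{eq:Tlip}.

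Formula \eqref{eq:voc} relies on the affine explorer drift for which the theorem in \cite{Sha26} is stated, and other drifts would need a substitute for it. We have not addressed the two further questions raised there, conditional propagation of chaos and convergence to equilibrium.

\end{document}
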